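# The constancy of the Hamiltonian for minima of finite radius

Claude

*Autonomous unpublished manuscript*

**Abstract**

Clarke's necessary conditions for differential inclusions apply to an arc $x_*$ that is optimal only among arcs whose velocity lies within a given radius of $\dot x_*$. They take their global form when this holds for radii tending to infinity. We ask what becomes of the constancy of the Hamiltonian for such minima in autonomous problems, where the usual change of time is unavailable. Under Clarke's bounded slope condition and his lower bound on the radius, without smoothness or convexity, the adjoint arc can be chosen so that the Hamiltonian has approximate derivative zero almost everywhere. If the slope grows at most linearly in the velocity, and the radii tend to infinity while each dominates a positive multiple of $1+|\dot x_*|$, then the Hamiltonian can be taken constant whenever $\dot x_*\in L^2$. This is sharp: we give a smooth system for which $\dot x_*$ lies in weak $L^2$ and the only Hamiltonian is a devil's staircase.

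## 1 Three Erdmann conditions

### 1.1 The classical condition

We work with the autonomous case of the problem in [5, Section 2]. The data are a multifunction $F$ from $\mathbb R^n$ to $\mathbb R^n$ with closed graph $G$, a closed set $S$, and a locally Lipschitz function $\ell$. Problem $P$ is to minimize $\ell(x(0),x(T))$ over the arcs (absolutely continuous functions) satisfying
$$\dot x(t)\in F(x(t))\ \text{ a.e.},\qquad (x(0),x(T))\in S .$$
We write $\|x\|=|x(0)|+\int_0^T|\dot x|\,dt$. The symbols $N^P$, $N^L$ and $\partial_L$ denote the proximal normal cone, the limiting normal cone and the limiting subdifferential.

A *radius* is a measurable function $R:[0,T]\to(0,+\infty]$. A feasible arc $x_*$ is a *minimum of radius $R$* if no feasible $x$ with $|\dot x-\dot x_*|\le R$ a.e. and $\|x-x_*\|$ sufficiently small has a lower cost. The standing hypothesis is the following.

**Hypothesis (BS).** There exist $\varepsilon,\eta>0$ and a summable $k\ge0$ with $R\ge\eta k$ a.e. such that, for almost every $t$,
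$$(x,v)\in G,\quad |x-x_*(t)|<\varepsilon,\quad |v-\dot x_*(t)|<R(t),\quad (\alpha,\beta)\in N^P_G(x,v)\ \Longrightarrow\ |\alpha|\le k(t)|\beta| .$$

The region involved is open, so the same inequality holds for limiting normals.

A *multiplier of radius $R$* consists of an arc $p$ and a number $\lambda_0\ge0$, with $\lambda_0+\|p\|_\infty=1$, which satisfy the transversality condition
$$(p(0),-p(T))\in\lambda_0\partial_L\ell(x_*(0),x_*(T))+N^L_S(x_*(0),x_*(T)),$$
the Euler inclusion
$$\dot p(t)\in\operatorname{co}\{\omega:(\omega,p(t))\in N^L_G(x_*(t),\dot x_*(t))\}\ \text{ a.e.},$$
and, for almost every $t$, the Weierstrass condition
$$\langle p(t),v\rangle\le\langle p(t),\dot x_*(t)\rangle\quad\text{for all } v\in F(x_*(t))\text{ with }|v-\dot x_*(t)|<R(t).$$

**Theorem 1.1** (Clarke [4]; see also [1]). *Under (BS), a minimum of radius $R$ admits a multiplier of radius $R$.*

The original maximum principle has one more conclusion for autonomous problems, the Erdmann condition. It says that the Hamiltonian
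$$H(t):=\langle p(t),\dot x_*(t)\rangle$$
is constant almost everywhere. For smooth systems with bounded controls, this follows from the other conclusions [12]. For nonsmooth problems it is separate information, obtained in [3] and [14, Chapter 8]. There are versions for discontinuous Lagrangians [6], [2], for data of bounded variation in time [11], and for mixed constraints [7].

In each of these works, the notion of minimum allows comparison with arcs obtained by a small change of the time scale. A finite radius forbids this. If $\dot x_*$ is unbounded or oscillates, then $\dot x_*(t+h)$ need not lie within the radius of $\dot x_*(t)$, however small $h$ is.

Constancy can indeed fail. Take $F\equiv\{0,1\}$, $x(0)=0$ and cost $-x(T)$. Every trajectory is a minimum of radius $1/2$, and $2H$ can be the indicator of any measurable set.

Clarke points out in [5] that a minimum for each of a sequence of radii tending to infinity satisfies the three conditions in their global form, although it need not be a minimum of infinite radius. This suggests two questions, which to our knowledge have not been considered. Does any part of the Erdmann condition survive at a fixed radius? Is all of it recovered when the radii tend to infinity?

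### 1.2 A condition at a fixed radius

We write $\operatorname{ap}\dot H(t)=0$ if $(H(s)-H(t))/(s-t)\to0$ as $s\to t$ through a set having density one at $t$.

**Theorem 1.2.** *Under (BS), a minimum of radius $R$ admits a multiplier of radius $R$ which also satisfies*
$$\operatorname{ap}\dot H(t)=0\quad\text{a.e.}\tag{E}$$

Nothing is assumed about $\dot x_*$ beyond summability.

Condition (E) does not follow from the other three. Let $a$ be a Lipschitz function with $a'=\pm1$ a.e., each sign occurring on a set of positive measure in every interval. Its generalized gradient is $[-1,1]$ everywhere. Take $F(x,y)=\mathbb R\times\{a(x)\}$, initial point $0$ and cost $y(T)$. Every trajectory then has exactly one multiplier, $p\equiv(0,-\frac12)$, $\lambda_0=\frac12$, whatever the radius. Since $H=-\frac12a(x)$, condition (E) eliminates every trajectory except the one with $x\equiv0$.

From (E) we recover true constancy for a class of weak minima whose velocities need not be continuous.

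**Corollary 1.3.** *In Theorem 1.2, let $R$ and $k$ be finite constants, and let $\dot x_*$ be bounded and of vanishing mean oscillation. Then $H$ is constant a.e.*

### 1.3 A threshold for constancy

For the second question we use the structural hypothesis of [5]: for some constant $c>0$ and all $x$ in a neighborhood of $x_*([0,T])$,
$$(x,v)\in G,\quad(\alpha,\beta)\in N^P_G(x,v)\ \Longrightarrow\ |\alpha|\le c(1+|v|)\,|\beta|.\tag{L}$$
The answer depends on the number
$$\tau(x_*):=\liminf_{M\to\infty}\ M\int_{\{|\dot x_*|>M\}}|\dot x_*|\,dt .$$

**Theorem 1.4.** *Assume (L). Let $x_*$ be a minimum of radius $R_i$ for each $i$, where $R_i\to+\infty$ a.e. and $R_i\ge\eta_i(1+|\dot x_*|)$ for some $\eta_i>0$. Then there is a multiplier of infinite radius satisfying (E). If $\tau(x_*)<\infty$, then for every such multiplier the restriction of $H$ to a set of full measure has total variation at most*
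$$3c\,\|p\|_\infty\,\tau(x_*).$$
*In particular, $H$ is constant a.e. if $\dot x_*\in L^2$.*

The last assertion holds because $M\int_{\{|\dot x_*|>M\}}|\dot x_*|\le\int_{\{|\dot x_*|>M\}}|\dot x_*|^2$.

Suppose instead that $\dot x_*$ lies in weak $L^2$, meaning that $\{|\dot x_*|>M\}$ has measure $O(M^{-2})$. Then $\tau(x_*)$ is finite, so $H$ agrees a.e. with a singular function of bounded variation. Section 3 shows that it need not be constant. The results stated so far are proved in Section 2.

## 2 The proofs

### Tools from nonsmooth analysis

Besides Ekeland's principle [8] and the sum and chain rules for $\partial_L$, we use three known facts.

**(T1)** (Ioffe and Rockafellar [10]; see also [14, Chapter 7].) Let $l$ be Lipschitz. Let $\Lambda(t,z,v)$ be measurable in $t$, Lipschitz in $z$ with a summable rank, and Lipschitz in $v$ with a constant rank. Suppose $z$ gives a finite local minimum, for the norm $\|\cdot\|$, of $l(z(0),z(T))+\int\Lambda(t,z,\dot z)\,dt$. Then there is an arc $p$ such that $(p(0),-p(T))\in\partial_Ll(z(0),z(T))$ and, a.e.,
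$$\dot p\in\operatorname{co}\{\omega:(\omega,p)\in\partial_L\Lambda(t,z,\dot z)\},\qquad \langle p,v-\dot z\rangle\le\Lambda(t,z,v)-\Lambda(t,z,\dot z)\quad\forall v .$$

**(T2)** ([13, Example 8.53].) Let $d_D$ be the distance to a closed set $D$. Each $\zeta\in\partial_Ld_D(z)$ is a limiting normal to $D$ at a point nearest to $z$, and $|\zeta|=1$ if $z\notin D$.

**(T3)** Let $\Gamma\subset G$ be compact, and suppose $|\alpha|\le\kappa|\beta|$ for all limiting normals $(\alpha,\beta)$ to $G$ at points of $\Gamma$. Then there is $\delta>0$ such that
$$d_{F(x')}(v)\le(\kappa+1)|x'-x|\quad\text{whenever }(x,v)\in\Gamma,\ |x'-x|\le\delta .$$
This is Mordukhovich's criterion [13, Theorem 9.40] combined with a finite covering of $\Gamma$.

We also use the usual *closure argument* for the Euler inclusion. Suppose that $p_j\to p$ uniformly, $\dot p_j\to\dot p$ weakly in $L^1$, and $\dot p_j(t)\in\operatorname{co}\Gamma_j(t)$ with $\Gamma_j(t)\subset\bar B(0,k(t))$. Suppose that for almost every $t$, all cluster points of sequences $\omega_j\in\Gamma_j(t)$ lie in
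$$\Gamma(t)=\{\omega:(\omega,p(t))\in N^L_G(x_*(t),\dot x_*(t))\},$$
which is compact by (BS). Then the distance from $\dot p_j(t)$ to $\operatorname{co}\Gamma(t)$ tends to zero, and Mazur's lemma gives the Euler inclusion for $p$.

Finally, if the Weierstrass condition at time $t$ applies to $v\in F(x_*(t))$, then for any $s$
$$H(s)-H(t)\le|\dot x_*(s)|\,|p(t)-p(s)|+\|p\|_\infty\,|v-\dot x_*(s)| .\tag{1}$$

### Passing to the limit in (E)

A uniform limit of functions satisfying (E) need not satisfy it. For Hamiltonians, inequality (1) removes this difficulty.

**Lemma 1.** *Let $E\subset[0,T]$ be measurable and $g\ge0$ summable. Suppose $|H(t)-H(s)|\le\int_s^tg$ for all $s<t$ in $E$. Then $\operatorname{ap}\dot H=0$ a.e. on $E$ if and only if*
$$|H(t)-H(s)|\le\int_{[s,t]\setminus E}g\qquad\text{for all }s<t\text{ in }E.\tag{2}$$

*Proof.* The function $h(t)=\inf_{s\in E}\{H(s)+|\int_s^tg|\}$ is an arc with $|\dot h|\le g$, and $h=H$ on $E$. At almost every point of $E$, the approximate derivative of $H$ is therefore $\dot h$. If it vanishes a.e. on $E$, integrating $\dot h$ gives (2). Conversely, (2) gives $\operatorname{ap}\dot H=0$ at each density point of $E$ in $E$ where $\int_0^tg1_{E^c}$ has derivative zero. ∎

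**Lemma 2.** *Assume (BS) for some radius. Let $(p_i,\lambda_i)$ be multipliers of radii $R_i$, where $R_i\to R_\infty>0$ a.e. Suppose that their Hamiltonians satisfy $\operatorname{ap}\dot H_i=0$ a.e. on measurable sets $A_i$, and that almost every $t$ lies in all but finitely many $A_i$. Then there is a multiplier of radius $R_\infty$ satisfying (E).*

*Proof.* The Euler inclusion gives $|\dot p_i|\le k$. Along a subsequence, $p_i\to p$ uniformly, $\dot p_i\to\dot p$ weakly, and $\lambda_i\to\lambda_0$. The normalization, transversality and Weierstrass conditions pass to the limit, and so does the Euler inclusion by the closure argument.

By Lusin's theorem there are compact sets $E$, with complement of arbitrarily small measure, having the following properties.

- The restrictions of $\dot x_*$ and $k$ to $E$ are continuous.
- The inclusion $\dot x_*\in F(x_*)$, the implication in (BS), and all the Weierstrass conditions hold at every point of $E$.
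- For some $r>0$ and all large $i$, we have $E\subset A_i$ and $R_i\ge r$ on $E$.

Apply (T3) to $\{(x_*(t),\dot x_*(t)):t\in E\}$. For $s,t\in E$ close enough, we obtain $v\in F(x_*(t))$ with
$$|v-\dot x_*(s)|\le K|x_*(t)-x_*(s)|,\qquad |v-\dot x_*(t)|<r,$$
where $K=1+\max_Ek$. By (1), each $H_i$ with $i$ large satisfies the hypothesis of Lemma 1 on $E\cap I$, for every sufficiently short interval $I$, with
$$g=\big(\max_E|\dot x_*|\big)\,k+K|\dot x_*| .$$
Neither $g$ nor the length of $I$ depends on $i$. Hence (2) holds on $E\cap I$ for these $H_i$, and so for their limit $H$. Lemma 1 now gives (E). ∎

It therefore suffices to obtain (E) on a large compact set.

**Proposition 2.1.** *Let $x_*$ be a minimum of radius $R$, and let (BS) hold with $R=\eta k$ and $\eta\le\min\{\varepsilon,1\}$. Let $A\subset(0,T)$ be a compact set of positive measure and empty interior, such that the restrictions of $\dot x_*$ and $k$ to $A$ are continuous. Let $0<\theta<1/5$. Then there are a multiplier of radius $(1-4\theta)R$ and an arc $q$ such that*
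$$H=-q\quad\text{and}\quad\dot q=0\qquad\text{a.e. on }A .$$

To deduce Theorem 1.2, decrease $\eta$ so that $\eta\le\min\{\varepsilon,1\}$, and put
$$R_i=\min\{R,\,i(1+k)\},\qquad k_i=R_i/\eta\ge k .$$
Lusin's theorem gives compact sets $A_i\subset(0,T)\setminus\mathbb Q$, with complements of measure less than $2^{-i}T$, on which $\dot x_*$ and $k_i$ are continuous. Apply the proposition to $R_i,k_i,A_i$ with $\theta_i\to0$, and then apply Lemma 2.

We now prove the proposition.

### Shuffling time

We change the time scale within $A$ only, leaving the velocities on $B:=[0,T]\setminus A$ where they are. This respects the radius. However, velocities from $A$ overtake velocities from $B$, and the resulting error must be estimated.

Set $m=|\dot x_*|+R+k$, $M=\max_Am$ and $R_0=\min_AR>0$. Fix $e\in(0,\frac14]$ with $2eM\le\theta R_0$. Choose points $0=t_0<\dots<t_N=T$ in $B$ so closely spaced that each *cell* $I=[t_{i-1},t_i]$ satisfies
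$$\int_Im\le\frac{\theta\eta}{20},\qquad|\dot x_*(s)-\dot x_*(t)|+|R(s)-R(t)|\le\theta R_0\quad(s,t\in A\cap I).\tag{3}$$
Let $U(t)=\bar B(\dot x_*(t),(1-2\theta)R(t))$. Let $W(t)$ be $[-e,e]$ on $A$ and $\{0\}$ on $B$. Denote by $X$ the set of pairs of arcs $(y,\phi)$ with
$$\dot y(t)\in U(t),\quad\dot\phi(t)\in W(t)\ \text{ a.e.},\qquad\phi(t_i)=0\ \text{ for all }i .$$
It is complete for the distance induced by $\|y\|+\|\phi\|$.

Let $\sigma(t)=\int_0^t1_A$. For $(y,\phi)\in X$ put $w=1+\dot\phi$, so that $\sigma(t)+\phi(t)=\int_0^t1_Aw$. Define
$$\pi(s)=s\quad(s\in B),\qquad\pi(s)=\min\{t:\sigma(t)=\sigma(s)+\phi(s)\}\quad(s\in A).$$
On $A$, this is the increasing rearrangement of the measure $1_Aw\,ds$ onto $1_A\,dt$. Thus, up to null sets, $\pi$ is a bijection of $[0,T]$ which preserves $A$ and each cell, is increasing on $A$, and carries $w\,ds$ to $dt$.

The *shuffled arc* $x$ is defined by
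$$x(0)=y(0),\qquad\dot x(\pi(s))=\dot y(s)/w(s)\ \text{ a.e.}$$
Then $x(t)=y(0)+\int_{\{\pi<t\}}\dot y$. In particular $x(T)=y(T)$, and
$$x(\pi(s))=y(s)+Z(y,\phi)(s),\qquad Z(y,\phi)(s):=\int_0^T\chi_\phi(s,r)\,\dot y(r)\,dr,\tag{4}$$
where $\chi_\phi(s,r)=1_{\{\pi(r)<\pi(s)\}}-1_{\{r<s\}}$.

**Lemma 3.** *We have $|\dot y/w-\dot x_*|\le(1-\theta)R$ and $|\dot x-\dot x_*|\le R$ a.e. If $(y,\phi)\to(x_*,0)$ in $X$, then $\|x-x_*\|\to0$.*

*Proof.* On $B$ we have $w=1$ and $\dot x=\dot y$. On $A$ we have $|\dot y/w-\dot y|\le2eM\le\theta R_0$. This gives the first inequality, and the second follows from (3). Changing variables,
$$\int_0^T|\dot x-\dot x_*|=\int_0^T|\dot y-w\,\dot x_*\circ\pi|\le\|y-x_*\|+M\|\phi\|+\int_A|\dot x_*-\dot x_*\circ\pi| .$$
As $\|\phi\|\to0$, we have $\pi(s)\to s$ at every density point $s$ of $A$. The last integral then tends to zero, since $\dot x_*$ is continuous on $A$. ∎

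Let $\Delta_\delta$ be the set of pairs $(s,r)\in(A\times B)\cup(B\times A)$ which lie in one cell and satisfy $|\sigma(s)-\sigma(r)|\le\delta$. Put
$$\mu_\delta(s)=\int_0^T1_{\Delta_\delta}(s,r)\,m(r)\,dr\ \le\ \frac{\theta\eta}{20}.$$
Each level set of $\sigma$ meets $A$ in a null set, so $\Delta_0$ is null. Hence $\mu_\delta\to0$ a.e. as $\delta\downarrow0$.

The next lemma is the key estimate. In it, the undifferentiated term $|\phi-\phi'|$ is integrated over $B$ only.

**Lemma 4.** *Let $(y,\phi)$ and $(y',\phi')$ belong to $X$, with $\|\phi\|_\infty,\|\phi'\|_\infty\le\delta$. Then $|Z(y,\phi)|\le\mu_\delta$ a.e., and*
$$\int_0^Tk\,|Z(y,\phi)-Z(y',\phi')|\le\int_0^T\mu_\delta\big(|\dot y-\dot y'|+8M|\dot\phi-\dot\phi'|\big)+8M\int_Bm\,|\phi-\phi'| .$$

*Proof.* We neglect null sets. The kernel $\chi_\phi$ is antisymmetric, and it vanishes on $A\times A$ and on $B\times B$. If $\chi_\phi(s,r)\ne0$ with $s\in A$ and $r\in B$, then $r$ lies between $s$ and $\pi(s)$. Hence $|\chi_\phi|\le1_{\Delta_\delta}$. Since $|\dot y|\le m$, the first assertion follows.

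Write the difference of the two functions $Z$ as
$$\int\chi_\phi\,(\dot y-\dot y')\,dr+\int(\chi_\phi-\chi_{\phi'})\,\dot y'\,dr .$$
By Fubini's theorem and $k\le m$, the first term contributes at most $\int\mu_\delta|\dot y-\dot y'|$. The second contributes at most
$$\iint m(s)m(r)\,|\chi_\phi-\chi_{\phi'}|\,ds\,dr\le2M\int_Bm(r)\operatorname{meas}(E_r)\,dr,$$
where $E_r=\{s\in A:\chi_\phi(s,r)\ne\chi_{\phi'}(s,r)\}$.

Let $\psi=\phi-\phi'$, $r\in B$ and $s\in E_r$. Then $(s,r)\in\Delta_\delta$, and the same holds with $s$ replaced by any point of $A$ between $r$ and $s$. Since $\dot\psi=0$ on $B$,
$$|\psi(s)|\le b_r:=|\psi(r)|+\int_0^T1_{\Delta_\delta}(u,r)\,|\dot\psi(u)|\,du .$$
Moreover, $r$ lies between the images of $s$ under the two shuffles. So $\sigma(r)$ lies between $\sigma(s)+\phi(s)$ and $\sigma(s)+\phi'(s)$, and therefore
$$|\sigma(s)+\phi(s)-\sigma(r)|\le b_r .$$
The function $\sigma+\phi$ is nondecreasing, with derivative at least $1/2$ on $A$. It follows that $\operatorname{meas}(E_r)\le4b_r$. Another application of Fubini's theorem completes the proof. ∎

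### A penalized problem

We reduce to (T1) through Ekeland's principle, following the scheme of Vinter and Zheng [15]. Define
$$\rho(t,x,v)=\min_{(x',v')\in G}\big(k(t)^2|x-x'|^2+|v-v'|^2\big)^{1/2},$$
$$Q(t,v)=\tfrac18\big(|v-\dot x_*(t)|-(1-4\theta)R(t)\big)^+,\qquad l_j=d_S+(\ell-\ell_*+j^{-2})^+,$$
where $\ell_*$ is the cost of $x_*$. Since the minimum is local, we may take $\ell$ globally Lipschitz. The functional
$$\Psi_j(y,\phi)=l_j(y(0),y(T))+\int_0^T\big\{\rho(t,\,y+Z(y,\phi),\,\dot y/w)+Q(t,\dot y)\big\}\,dt$$
is nonnegative, is continuous on $X$ by Lemma 4, and equals $j^{-2}$ at $(x_*,0)$. Ekeland's principle gives $(y_j,\phi_j)\in X$, within $1/j$ of $(x_*,0)$, which minimizes
$$\Psi_j+\tfrac1j\big(\|y-y_j\|+\|\phi-\phi_j\|\big)$$
over $X$. We pass to a subsequence along which $\dot y_j\to\dot x_*$ and $\dot\phi_j\to0$ a.e.

Put $Z_j=Z(y_j,\phi_j)$, $w_j=1+\dot\phi_j$ and $\epsilon_j=\mu_{2/j}+1/j$. Then
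$$|y_j+Z_j-x_*|\le\epsilon_j\le\frac{\theta\eta}{20}+\frac1j,\qquad\epsilon_j\to0\ \text{ a.e.}\tag{5}$$

Lemma 4 allows us to freeze the nonlocal term $Z$. With $C=8M+1$, let
$$\begin{aligned}J_j(y,\phi)={}&l_j(y(0),y(T))+\tfrac1j|y(0)-y_j(0)|+\int_0^T\big\{\rho(t,y+Z_j,\dot y/w)+Q(t,\dot y)\big\}\,dt\\&+\int_0^T\big\{\epsilon_j|\dot y-\dot y_j|+C\epsilon_j|\dot\phi-\dot\phi_j|+Cm1_B|\phi-\phi_j|\big\}\,dt .\end{aligned}$$
Within $1/j$ of $(y_j,\phi_j)$, this majorizes the Ekeland functional, with equality at that point. So $(y_j,\phi_j)$ is a local minimizer of $J_j$ over $X$.

Next we remove the constraints. Let $\Pi_t$ be the projection onto $U(t)$. Let $\vartheta:\mathbb R\to[-\frac12,\frac12]$ be smooth and Lipschitz, with $\vartheta(u)=u$ on $[-e,e]$. Replacing $\dot y/w$ by $\Pi_t(\dot y)/(1+1_A\vartheta(\dot\phi))$ extends $J_j$ to all pairs of arcs, as a Lipschitz functional whose rank is independent of $j$.

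The distance from $(y,\phi)$ to $X$ is at most a constant, independent of $j$, times
$$D_j(y,\phi)=\int_0^T\big\{d_{U(t)}(\dot y)+d_{W(t)}(\dot\phi)+1_B|\phi-\phi_j|\big\}\,dt .$$
To see this, note that each $t_i$ lies in a fixed interval $O_i\subset B$ on which $\phi_j=0$, and
$$|\phi(t_i)|\le\int_{O_i}\big(|\phi|/\operatorname{meas}(O_i)+|\dot\phi|\big).$$
Project $\dot y$ onto $U(t)$ and $\dot\phi$ onto $W(t)$. Then, in each cell, scale down the positive or the negative part of the projected $\dot\phi$ so that its integral vanishes. This changes it in $L^1$ by at most $|\phi(t_{i-1})|+|\phi(t_i)|+\int d_{W(t)}(\dot\phi)$. Integrating from $(y(0),0)$ gives the required element of $X$.

Consequently $(y_j,\phi_j)$ is an unconstrained local minimizer of $J_j+KD_j$, for some $K$ independent of $j$. Fact (T1) provides adjoint arcs $p_j$ and $q_j$, for $y$ and $\phi$ respectively, with the following properties.

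**(a)** We have $|\dot p_j|\le k$, $|\dot q_j|\le(Cm+K)1_B$ and $q_j(0)=0$.

**(b)** With subdifferentials taken at $(y_j(0),y_j(T))$,
$$(p_j(0),-p_j(T))\in\partial_Ld_S+\lambda_j\partial_L\ell+\bar B(0,1/j).$$
Here $\lambda_j\in[0,1]$, and $\lambda_j=1$ if $\ell(y_j(0),y_j(T))\ge\ell_*$.

**(c)** At almost every $t$ for which $\dot y_j(t)\in\operatorname{int}U(t)$, the vector $\dot p_j$ is a convex combination of vectors $\alpha$, for each of which there is $\beta$ with
$$(\alpha,\beta)\in\partial_L\rho(t,y_j+Z_j,\dot y_j/w_j),\qquad|p_j-\beta/w_j|\le\epsilon_j+\tfrac18 .$$
The term $\frac18$ is absent if $|\dot y_j-\dot x_*|<(1-4\theta)R$.

**(d)** Write $\rho_j=\rho(t,y_j+Z_j,\dot y_j/w_j)$. For almost every $t$, and all $v\in U(t)$ and $u\in W(t)$,
$$\begin{aligned}\langle p_j,v-\dot y_j\rangle+q_j(u-\dot\phi_j)+\rho_j+Q(t,\dot y_j)\le{}&\rho\Big(t,y_j+Z_j,\frac v{1+u}\Big)+Q(t,v)\\&+\epsilon_j\big(|v-\dot y_j|+C|u-\dot\phi_j|\big).\end{aligned}$$

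By (a) and (b), we may assume that $p_j\to p$ and $q_j\to q$ uniformly, that their derivatives converge weakly, and that $\lambda_j\to\lambda_0$. Then $\dot q=0$ a.e. on $A$ by (a). Transversality follows from (b) and (T2). The Euler inclusion follows from (c), (5), (T2) and the closure argument.

In the limit, (d) gives
$$\langle p,v-\dot x_*\rangle+qu\le\rho\Big(t,x_*,\frac v{1+u}\Big)\qquad\text{for }|v-\dot x_*|\le(1-4\theta)R,\ u\in W(t).$$
With $u=0$ this yields the Weierstrass condition. For $t\in A$, take $u=\pm e$ and $v=(1+u)\dot x_*$, which is allowed because $eM\le\theta R\le(1-4\theta)R$. We obtain $H+q=0$ a.e. on $A$.

### Nontriviality

It remains to show that $\lambda_0+\|p\|_\infty>0$, since we can then divide $(p,q,\lambda_0)$ by this number. Suppose instead that $\lambda_j+\|p_j\|_\infty\to0$.

In (d), take $u=\dot\phi_j$ and $v=w_j\dot x_*$. Then $Q(t,v)=0$ and $|v-\dot y_j|\le R$. By (5) and $k=R/\eta$, for all large $j$ we have, almost everywhere,
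$$\rho_j+Q(t,\dot y_j)\le k\epsilon_j+(|p_j|+\epsilon_j)R<\theta R/8 .$$
The bound on $Q$ shows that $|\dot y_j-\dot x_*|<(1-3\theta)R$, so (c) applies a.e. The bound on $\rho_j$, together with (5) and Lemma 3, shows that any point $(x',v')\in G$ attaining the minimum in $\rho_j$ satisfies
$$|x'-x_*|\le\epsilon_j+\theta\eta/8<\varepsilon,\qquad|v'-\dot x_*|<R .$$

Suppose that $\rho_j>0$ on a set of positive measure. Applying (T2) in the variables $(kx,v)$, the pairs in (c) are normals to $G$ at such points $(x',v')$, and they satisfy $|\alpha|^2/k^2+|\beta|^2=1$. By (BS), $|\beta|\ge1/\sqrt2$. Since $w_j\le5/4$, property (c) gives $|p_j|>1/4$ there, which is impossible for large $j$.

Hence $\rho_j=0$ a.e. By (4), and because $F$ does not depend on $t$, the shuffled arc $x_j$ of $(y_j,\phi_j)$ is a trajectory of $F$. Its endpoints are those of $y_j$. They lie in $S$ for large $j$, since otherwise the element of $\partial_Ld_S$ in (b) would be a unit vector.

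By Lemma 3 and the minimality of $x_*$, the cost of $x_j$ is at least $\ell_*$ for large $j$. Then $\lambda_j=1$ by (b), a contradiction. This proves Proposition 2.1, and with it Theorem 1.2. ∎

### From (E) to constancy

The two remaining proofs use Lemma 1 in the manner of the Lipschitz truncation of Sobolev functions (see [9]).

*Proof of Corollary 1.3.* Discard a null set of times, so that at all others $|\dot x_*|\le M$ and $\dot x_*\in F(x_*)$, and the implication in (BS) and the Weierstrass condition hold. Fact (T3) applies, with $\kappa=k$, to the closure of the set of remaining points $(x_*(t),\dot x_*(t))$.

Divide $[0,T]$ into $N$ equal intervals $I_a$. Let $v_a$ be the mean of $\dot x_*$ on $I_a$, and put
$$E_N=\bigcup_a\{t\in I_a:|\dot x_*(t)-v_a|<R/4\}.$$
The mean oscillation of $\dot x_*$ tends to zero uniformly on short intervals. Hence $\operatorname{meas}(E_N^c)\to0$, and for large $N$ every $I_a$ meets $E_N$ and $|v_a-v_{a+1}|<R/4$.

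Let $s,t\in E_N$ lie in the same or in adjacent intervals. For large $N$, (T3) gives $v\in F(x_*(t))$ with
$$|v-\dot x_*(s)|\le(k+1)M|t-s|<R/4,$$
so that $|v-\dot x_*(t)|<R$. By (1), applied along a chain of such pairs, $H$ is Lipschitz on $E_N$ with rank $(2k+1)M$. By Lemma 1, its oscillation on $E_N$ is at most $(2k+1)M\operatorname{meas}(E_N^c)$. Letting $N\to\infty$ gives the result. ∎

*Proof of Theorem 1.4.* By (L), hypothesis (BS) holds for the radius $\min\{R_i,\,i(1+|\dot x_*|)\}$, with $k_i=c(1+i)(1+|\dot x_*|)$. Theorem 1.2 and Lemma 2 yield a multiplier of infinite radius satisfying (E).

Consider any such multiplier. The Euler inclusion gives $|\dot p|\le c(1+|\dot x_*|)\|p\|_\infty$. Let $E$ be the set of full measure on which $\dot x_*\in F(x_*)$ and the Weierstrass condition holds. For $M\ge1$, put
$$E_M=\{t\in E:|\dot x_*(t)|\le M\},\qquad\Gamma=\{(x,v)\in G:x\in x_*([0,T]),\ |v|\le2M\}.$$
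Fact (T3) applies to $\Gamma$, with the constant $K=c(1+2M)+1\le(3c+1)M$.

Let $s,t\in E_M$, and suppose that the length $L$ of $x_*$ between these times is at most $1/(3c+1)$. Starting from $\dot x_*(s)$, apply (T3) successively along a fine subdivision from $s$ to $t$. The velocities obtained stay within $KL\le M$ of $\dot x_*(s)$, so the successive points remain in $\Gamma$. We arrive at $v\in F(x_*(t))$ with $|v-\dot x_*(s)|\le KL$. By (1) and symmetry,
$$|H(t)-H(s)|\le\Big|\int_s^tg\,\Big|,\qquad g:=\|p\|_\infty\big\{cM(1+|\dot x_*|)+K|\dot x_*|\big\}.$$
For large $M$, every interval on which $x_*$ has length $1/(6c+2)$ meets $E_M$. By chaining, the inequality then holds for all $s,t\in E_M$.

Lemma 1 now bounds the variation of $H$ on $E_M$ by
$$\int_{E_M^c}g\ \le\ \|p\|_\infty\,(3cM+2c+1)\int_{\{|\dot x_*|>M\}}|\dot x_*| .$$
Every finite subset of $E$ lies in $E_M$ for all large $M$. Taking the lower limit as $M\to\infty$ completes the proof. ∎

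## 3 A problem whose Hamiltonian is a devil's staircase

We now show that $L^2$ cannot be replaced by weak $L^2$ in Theorem 1.4, even for a smooth control system with a free endpoint.

**Theorem 3.1.** *There is a problem $P$ in $\mathbb R^2$, with fixed initial point and free terminal point, and a feasible arc $z_*$, such that:*

1. *$F(z)=\{f_j(z):j\ge1\}$, where the $f_j$ are $C^\infty$, and (L) holds;*
2. *$z_*$ is a minimum of radius $i+\frac14|\dot z_*|$ for every $i\ge1$;*
3. *$\dot z_*$ lies in weak $L^2$;*
4. *there is exactly one multiplier, and its Hamiltonian agrees a.e. with a continuous, monotone, nonconstant function.*

**Proof.** Let $\Sigma$ be the ternary Cantor set and $d=d_\Sigma$. Let $\Phi$ be the Cantor function, extended by constants outside $[0,1]$. The intervals of *generation $l$* are the $2^l$ intervals of length $3^{-l}$ in the construction of $\Sigma$. Recall that $|\Phi(s)-\Phi(s')|\le2^{-l}$ when $|s-s'|\le3^{-l}$.

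Put $M_j=(3/2)^j$ and $r_j=3^{-j-2}$. Let $\kappa_j$ be the rescaling to $[-r_j,r_j]$ of a fixed nonnegative mollifier, and set
$$L_j=\kappa_j*\big(\Phi+110\cdot2^{-j}\,1_{\{d\le2r_j\}}\big).$$
We have $\kappa_j*\Phi=\Phi$ where $d\ge r_j$, and $|\kappa_j*\Phi-\Phi|\le2^{-j}$ everywhere. Hence
$$L_j\ge\Phi,\qquad L_j=\Phi\ \text{ on }\{d>3r_j\},\qquad L_j\ge\Phi+109\cdot2^{-j}\ \text{ on }\{d\le r_j\}.\tag{6}$$
Also, $|L_j'|$ is at most a fixed multiple of $2^{-j}/r_j$, so $|L_j'|\le cM_j$ for some $c$.

With $z=(x,y)$, let $f_j(z)=(M_j,L_j(x))$. The problem is to minimize $y(T)$ subject to $z(0)=0$. The graph of $F$ is a locally finite union of disjoint smooth sheets, whose normals have the form
$$(\alpha,\beta)=\big((-L_j'(x)\beta_2,\,0),\ (\beta_1,\beta_2)\big).\tag{7}$$
This gives (L).

*The arc.* For $s\in[0,1]\setminus\Sigma$, let $j(s)\ge1$ be the integer $j$ with $3^{-j-1}<d(s)\le3^{-j}$. The function $s\mapsto\int_0^sdu/M_{j(u)}$ has a positive derivative a.e., so its inverse $x_*$ is an arc. Its domain defines $[0,T]$. We have $\dot x_*=M_{j(x_*)}$, and we put $y_*(t)=\int_0^t\Phi(x_*)$. By (6), $z_*=(x_*,y_*)$ is feasible.

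Since $0\le\dot y_*\le1$, assertion 3 follows from
$$\int_{\{\dot x_*\ge M_j\}}\dot x_*\,dt=\operatorname{meas}\{s\in[0,1]:d(s)\le3^{-j}\}\le3\cdot(2/3)^j=3/M_j .$$

*Minimality.* Fix $i$, and choose an integer $\nu\ge2$ with $M_\nu>12i+3$. Let $(x,y)$ be feasible, within the radius $i+\frac14|\dot z_*|$, and such that $|x-x_*|\le3^{-\nu-1}$. We show that $\int(\dot y-\Phi(x_*))\,dt\ge0$.

When $d(x_*)>3^{-\nu}$ we have $\Phi(x)=\Phi(x_*)$, so the integrand is nonnegative by (6).

When $d(x_*)\le3^{-\nu}$, the radius is less than $\dot x_*/3$. Any other admissible speed differs from $\dot x_*$ by at least this much, so $\dot x=\dot x_*$.

The components of $\{s\in[0,1]:d(s)\le3^{-\nu}\}$ are the $3^{-\nu}$-neighborhoods in $[0,1]$ of the intervals of generation $\nu-1$. While $x_*$ crosses such a component $V$, we have $x=x_*+\xi$ for a constant $\xi$. The contribution of this period is $I_1+I_2$, where
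$$I_1=\int_V\frac{L_{j(s)}(s+\xi)-\Phi(s+\xi)}{M_{j(s)}}\,ds,\qquad I_2=\int_V\frac{\Phi(s+\xi)-\Phi(s)}{M_{j(s)}}\,ds .$$
Both vanish if $\xi=0$. Otherwise, define $l\ge\nu+1$ by $3^{-l-1}<|\xi|\le3^{-l}$.

The integrand of $I_2$ vanishes unless $d(s)\le3^{-l}$, and then its modulus is at most $2^{-l}/M_l=3^{-l}$. As $V$ contains $2^{l-\nu+1}$ intervals of generation $l$,
$$I_2\ge-6\cdot2^{l-\nu}\,9^{-l}.$$

The integrand of $I_1$ is nonnegative. The set $V$ contains $2^{l-\nu-1}$ gaps $(a,b)$ of $\Sigma$ of length $3^{1-l}$. In each of them, consider the points $s$ for which $s+\xi\in(b-r_l,b)$ if $\xi>0$, or $s+\xi\in(a,a+r_l)$ if $\xi<0$. These points satisfy $d(s)>|\xi|$. Hence $j(s)\le l$ and $d(s+\xi)\le r_l\le r_{j(s)}$. By (6), the integrand there is at least $109\cdot3^{-l}$. Therefore
$$I_1\ge2^{l-\nu-1}\cdot r_l\cdot109\cdot3^{-l}=\tfrac{109}{18}\,2^{l-\nu}\,9^{-l}\ge-I_2 .$$
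This proves assertion 2.

*The multiplier.* One exists by Theorem 1.4. By (6), $L'_{j(x_*)}(x_*)=0$ a.e., so (7) and the Euler inclusion force $\dot p=0$. Transversality then gives $p\equiv(0,-\lambda_0)$, and the normalization gives $\lambda_0=\frac12$. Thus
$$H(t)=-\tfrac12\,\Phi(x_*(t))\quad\text{a.e.},$$
and this function decreases continuously from $0$ to $-\frac12$. ∎

### Remarks

**The size of $\tau$.** In Theorem 3.1, replacing $F$ by $\lambda F$ and $T$ by $T/\lambda$ multiplies $\tau(z_*)$ by $\lambda$, and $H$ remains nonconstant. So no positive bound on $\tau$ can replace the condition $\tau=0$ as a criterion for constancy.

**Convexity.** The velocity sets above are discrete, but constancy also fails in weak $L^2$ for convex ones. Let $\chi(s)=37(1+s)^+$ for $s\le0$, and $\chi(s)=1+36(1-s)^+$ for $s\ge0$. The multifunction
$$F(x,y)=\{(u,w):u\ge0,\ w\ge\chi(xu)\}$$
has convex values. It satisfies (L), because $\chi(xu)$ is Lipschitz in $x$ with rank $37u$. On $[-1,1]$, minimize $y(1)$ starting from $(-2,0)$. The arc $z_*$ with $x_*=2\operatorname{sgn}(t)|t|^{1/2}$ and $\dot y_*=1_{\{t>0\}}$ has cost $1$ and velocity in weak $L^2$.

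It is a minimum of radius $i+|\dot z_*|$ for every $i$. Indeed, let a competitor with $|x-x_*|\le2/(i+1)$ first reach $x=0$ at time $b$. Then $\dot y\ge0$ throughout, and $\dot y\ge1$ after $b$, which settles the case $b\le0$. If $b>0$, then $b\le(i+1)^{-2}$, and the radius forces $\dot x\le3b^{-1/2}$ after $b$. Hence $x\dot x\le\frac12$ and $\dot y\ge19$ on $[b,b+b/18]$, so the cost is at least $(1-b)+b=1$.

Near $(z_*(t),\dot z_*(t))$, for $t\ne0$, the graph of $F$ is a half-space $\{w\ge\text{const}\}$. The only multiplier therefore has $p\equiv(0,-\frac12)$, and $H$ jumps from $0$ to $-\frac12$ at $t=0$.

**Time-dependent data.** Suppose that $F(t,x)$ has a closed graph $G$ in $(t,x,v)$, and that (BS) holds with $(t,x)$ in the role of the state. Apply Theorem 1.2 with time as an extra state variable, free at $T$. Its adjoint $p_0$ satisfies $p_0(T)=0$ and $|\dot p_0|\le k|p|$, so $(p,\lambda_0)\neq0$. Condition (E) says that $p_0+H$ has approximate derivative zero a.e. The Euler inclusion thus becomes a Du Bois-Reymond inclusion valid at radius $R$:
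$$(-\operatorname{ap}\dot H(t),\,\dot p(t))\in\operatorname{co}\{(\omega_0,\omega):(\omega_0,\omega,p(t))\in N^L_G(t,x_*(t),\dot x_*(t))\}\quad\text{a.e.}$$
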